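# A Short Proof of the Takács–Pataki Lower Bounds on the VC Dimension of Convex Polytope Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Vapnik-Chervonenkis (VC) dimension measures how many points a family of classifiers can label freely. For intersections of $n\ge2$ halfspaces in $\mathbb R^d$, $d\ge2$, Takács and Pataki proved the lower bound $dn+1$. With a computer search on the 600-cell they also obtained $4n+4$ for $d=4$ and $n\ge30$. We derive both results from the fact that an even polygon has two perfect matchings. The argument is the same for every $d\ge2$ and needs no computation. It also improves the second bound to $5n+1$, for all $n\ge2$.**

## I. Introduction

A *classifier* assigns one of the labels $+1$ and $-1$ to each point of $\mathbb R^d$. Put $\operatorname{sgn}(y)=+1$ for $y\ge0$ and $\operatorname{sgn}(y)=-1$ for $y<0$. We study the families

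$$
\begin{aligned}
\mathrm{MIN}(d,n)&=\{\min_i\operatorname{sgn}f_i\},\\
\mathrm{MAX}(d,n)&=\{\max_i\operatorname{sgn}f_i\},\\
\mathrm{MINMAX}(d,n)&=\mathrm{MIN}(d,n)\cup\mathrm{MAX}(d,n),
\end{aligned}
$$

where $f_1,\dots,f_n$ range over the affine functions on $\mathbb R^d$. Their members are the *convex polytope classifiers*. Each separates an intersection of $n$ halfspaces from its complement. That intersection gets the label $+1$ in the first family and $-1$ in the second.

A family $\mathcal G$ *shatters* a finite set if it realizes every labeling of the set. The largest size of a shattered set is the *VC dimension* $h(\mathcal G)$. This number governs how many examples are needed to learn a member of $\mathcal G$ under an unknown distribution [2].

The aim of this paper is to give short, self-contained proofs of the two lower bounds of Takács and Pataki [1], for both $\mathrm{MIN}(d,n)$ and $\mathrm{MINMAX}(d,n)$.

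## II. Known Facts

On the line, $h(\mathrm{MIN}(1,n))=2$ for all $n$, so the bounds below concern $d\ge2$. In the plane, $h(\mathrm{MIN}(2,n))=2n+1$, and in general $h(\mathrm{MIN}(d,n))=O(dn\log n)$ for $n\ge2$ [2]. In three dimensions, Dobkin and Gunopulos proved $h(\mathrm{MIN}(3,4))\ge14$ [3].

The basic lower bound is $dn$. It comes from Pilászy's *sphere slicing* argument [1, Theorem 3], in which each of $n$ hyperplanes passes through $d$ points and labels them by a small perturbation. The main results of [1], its Theorems 5 and 8, go beyond this.

**Theorem 1 (Takács, Pataki):** If $d,n\ge2$, then $h(\mathrm{MIN}(d,n))\ge dn+1$ and $h(\mathrm{MINMAX}(d,n))\ge dn+2$.

**Theorem 2 (Takács, Pataki):** If $n\ge30$, then $h(\mathrm{MIN}(4,n))\ge4n+4$ and $h(\mathrm{MINMAX}(4,n))\ge4n+5$.

The original proof of Theorem 1 shatters a pentagon by specially constrained pairs of lines, and then adds two points per dimension through a four-case analysis. Finally it fits a sphere around this configuration and slices it with the other $n-2$ hyperplanes. The proof of Theorem 2 rests on two computer searches. One finds 1920 partitions of the vertices of the 600-cell into facets, and the other finds four facets that occur in these partitions in every combination.

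For $d\ge4$, Csikós, Mustafa and Kupavskii later showed that the true order is $dn\log n$ [4]. An explicit version by Kalmanovich and Kontorovich shatters $\frac12\lfloor d/4\rfloor n\log_2n$ points when $n$ is a power of two [5, Lemma 3.3]. These results are stronger for large $n$, but they do not give Theorems 1 and 2. They exclude $d=3$, and the latter count exceeds $dn$ only when $n>256$.

No result of this section is used below, but several ideas are borrowed.

- The perturbation step is Pilászy's, and the extra central point for $\mathrm{MINMAX}$ is from [1].
- Labeling extra points by choosing among several partitions into facets is the idea of Dobkin and Gunopulos. It is applied to the icosahedron and the 600-cell in [1], and it is the closest predecessor of our argument.
- Kupavskii [6] replaced points of a circle by simplices orthogonal to its plane, for polytopes with few vertices. The point set of Theorem 4 has a similar shape.
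- Permutations, and normals concatenated across coordinate blocks, are used with a different point set in [5].

Our contribution is the observation that the two matchings of a $2n$-gon supply all the partitions needed, directly for every $d$ and $n$.

## III. New Proofs of the Lower Bounds

We first put the Dobkin–Gunopulos idea into a convenient form. Let $P\subset\mathbb R^d$ be finite. Call $C\subseteq P$ a *cell* if it is linearly independent and there is a vector $w_C$ with

$$
w_C^Tx=1\quad(x\in C),\qquad w_C^Tx<1\quad(x\in P\setminus C).
$$

A *covering* is a partition of $P$ into $n$ cells. It *joins* a pair of points if they lie in the same cell. Pairs $S_1,\dots,S_l\subseteq P$ are *free* if, for every $J\subseteq\{1,\dots,l\}$, some covering joins exactly the pairs $S_j$ with $j\in J$.

**Theorem 3 (free pairs):** If $P$ has $l\ge1$ free pairs, then $h(\mathrm{MIN}(d,n))\ge|P|+l$ and $h(\mathrm{MINMAX}(d,n))\ge|P|+l+1$.

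*Proof.* Fix $w_C$ for each cell $C$, and let $m_j$ be the midpoint of $S_j$. Then $w_C^Tm_j$ equals $1$ if $S_j\subseteq C$, and is less than $1$ otherwise. There are finitely many cells, so for $t>1$ close enough to $1$ the points $q_j=tm_j$ satisfy

$$
w_C^Tq_j>1\ \text{ if } S_j\subseteq C,\qquad w_C^Tq_j<1\ \text{ otherwise.}\tag{1}
$$

Prescribe labels $y(x)$ for $x\in P$ and $y_j$ for $q_j$. Take a covering $C_1,\dots,C_n$ that joins exactly the pairs $S_j$ with $y_j=-1$. By linear independence there are vectors $u_i$ with $u_i^Tx=y(x)$ for all $x\in C_i$. Put

$$
f_i(x)=1-w_{C_i}^Tx+\varepsilon u_i^Tx,\qquad F=\min_if_i .
$$

Choose $\varepsilon>0$ so small that each value of an $f_i$ on $P\cup\{q_1,\dots,q_l\}$ that is nonzero at $\varepsilon=0$ stays nonzero and keeps its sign. Then the following hold.

- At $x\in C_i$ we have $f_i(x)=\varepsilon y(x)$, and the other functions are positive.
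- At $q_j$, by (1), some function is negative if $y_j=-1$, and all are positive if $y_j=+1$.
- At the origin all the functions equal $1$.

Thus $\operatorname{sgn}F\in\mathrm{MIN}(d,n)$ gives the prescribed labels, with $+1$ at the origin. Since $F$ vanishes at none of these points, $\operatorname{sgn}(-F)\in\mathrm{MAX}(d,n)$ gives the opposite labels, with $-1$ at the origin. The prescribed labels were arbitrary, so the $|P|+l+1$ points are distinct and both bounds follow. ■

From now on let $n\ge2$, and let $v_1,\dots,v_{2n}\in\mathbb R^2$ be the consecutive vertices of a regular $2n$-gon centered at the origin. A *side* is a pair of adjacent vertices. The line through a side $E$ has the origin and all other vertices strictly on one side. Hence $E$ is a cell of the vertex set, with some vector $w_E\in\mathbb R^2$.

Every side contains exactly one even vertex $v_{2i}$. The sides form two *matchings*, each of which partitions the vertices:

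$$
\{v_1,v_2\},\{v_3,v_4\},\dots,\{v_{2n-1},v_{2n}\}
\qquad\text{and}\qquad
\{v_2,v_3\},\{v_4,v_5\},\dots,\{v_{2n},v_1\}.
$$

Only the first joins $\{v_1,v_2\}$. This is enough to prove Theorem 1, which we restate.

**Theorem 4:** If $d,n\ge2$, then $h(\mathrm{MIN}(d,n))\ge dn+1$ and $h(\mathrm{MINMAX}(d,n))\ge dn+2$.

*Proof.* Write $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$, and let $e_1,\dots,e_{d-2}$ be the standard basis of the second factor. Let $P$ consist of the $2n+(d-2)n=dn$ points

$$
(v_k,0)\quad(1\le k\le2n),\qquad (v_{2i},e_r)\quad(1\le i\le n,\ 1\le r\le d-2).
$$

Consider the points of $P$ whose first component lies in a given side $E$. They are the two points of $E\times\{0\}$ and one point for each $e_r$, so they are linearly independent. The vector $(w_E,0)$ shows that they form a cell. The two matchings therefore give two coverings, and exactly one of them joins $\{(v_1,0),(v_2,0)\}$. Apply Theorem 3 with $l=1$. ■

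In $\mathbb R^4$ there is room for two polygons, and their sides can be combined in any order. This replaces the 600-cell.

**Theorem 5:** If $n\ge2$, then $h(\mathrm{MIN}(4,n))\ge5n+1$ and $h(\mathrm{MINMAX}(4,n))\ge5n+2$.

*Proof.* Let $P\subset\mathbb R^2\times\mathbb R^2$ consist of the $4n$ points $(v_k,0)$ and $(0,v_k)$. For any sides $E$ and $E'$, the set

$$
C(E,E')=(E\times\{0\})\cup(\{0\}\times E')
$$

is linearly independent, and the vector $(w_E,w_{E'})$ shows that it is a cell.

Choose a matching $E_1,\dots,E_n$ for the first polygon and a matching $E'_1,\dots,E'_n$ for the second, numbered so that $E_i$ and $E'_i$ contain $v_{2i}$. For every permutation $\pi$ of $\{1,\dots,n\}$, the cells $C(E_i,E'_{\pi(i)})$ form a covering. We claim that the following $n+1$ pairs are free:

$$
\{(v_1,0),(v_2,0)\},\qquad\{(0,v_1),(0,v_2)\},\qquad\{(v_{2i},0),(0,v_{2i})\}\quad(1\le i<n).
$$

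The two choices of matching decide independently whether the first two pairs are joined. Whatever these choices are, the pair $\{(v_{2i},0),(0,v_{2i})\}$ is joined exactly when $\pi(i)=i$. Given $J\subseteq\{1,\dots,n-1\}$, let $\pi$ fix each element of $J$ and permute the remaining indices, $n$ among them, in one cycle. Its fixed points below $n$ are precisely the elements of $J$. This proves the claim, and Theorem 3 applies with $l=n+1$. ■

Since $5n+1\ge4n+4$ for $n\ge3$, Theorem 2 follows, with $3$ in place of $30$.

Both results of [1] are now proved. As a by-product, the two constructions combine to improve Theorem 1 in every dimension $d\ge4$.

**Theorem 6:** If $d,n\ge2$ and $m=\lfloor d/2\rfloor$, then $h(\mathrm{MIN}(d,n))\ge(d+m-1)n+1$ and $h(\mathrm{MINMAX}(d,n))\ge(d+m-1)n+2$.

*Proof.* For $r=1,\dots,m$, put a copy $v_1^r,\dots,v_{2n}^r$ of the polygon in the plane of coordinates $2r-1$ and $2r$. If $d$ is odd, add the $n$ points $v_{2i}^1+e$, where $e$ is the last standard basis vector of $\mathbb R^d$. This gives $dn$ points.

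Choose a matching in each polygon and permutations $\pi_1,\dots,\pi_m$, with $\pi_1$ the identity. Let $C_i$ be the union over $r$ of the side of the $r$th matching that contains $v^r_{2\pi_r(i)}$, together with $v_{2i}^1+e$ if $d$ is odd. This set is linearly independent. Concatenating the vectors $w_E$ of its $m$ sides, with a final $0$ if $d$ is odd, shows that it is a cell. So $C_1,\dots,C_n$ is a covering.

The matchings control the $m$ pairs $\{v_1^r,v_2^r\}$. For each $r\ge2$, the permutation $\pi_r$ controls the $n-1$ pairs $\{v_{2i}^1,v_{2i}^r\}$ with $i<n$, as in the preceding proof. These choices are independent, so Theorem 3 applies with $l=m+(m-1)(n-1)=(m-1)n+1$. ■

## IV. Conclusion

Both lower bounds of Takács and Pataki follow from one perturbation argument and the two matchings of an even polygon. One polygon gives $dn+1$ in every dimension $d\ge2$, and two polygons give $5n+1$ in $\mathbb R^4$. The pentagon analysis, the enclosing spheres and the computer searches are no longer needed.

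For fixed $d$ our bounds are linear in $n$, so by [4] they are not tight when $d\ge4$ and $n$ is large. It would be interesting to know the exact values for small $n$, beginning with $n=2$.

## References

[1] G. Takács, B. Pataki, "Lower bounds on the Vapnik-Chervonenkis dimension of convex polytope classifiers", *Proc. 11th International Conference on Intelligent Engineering Systems*, 2007. Theorem numbers refer to the version revised by the authors.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension", *Journal of the ACM*, vol. 36, pp. 929–965, 1989.

[3] D. P. Dobkin, D. Gunopulos, "Concept learning with geometric hypotheses", *Proc. 8th Annual Conference on Computational Learning Theory*, pp. 329–336, 1995.

[4] M. Csikós, N. H. Mustafa, A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems", *Journal of Machine Learning Research*, vol. 20, pp. 1–8, 2019.

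[5] D. Kalmanovich, A. Kontorovich, "The VC-dimension of vertex-bounded polytopes", arXiv:2612.18511, 2026.

[6] A. Kupavskii, "The VC-dimension of $k$-vertex $d$-polytopes", *Combinatorica*, vol. 40, pp. 869–874, 2020.
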